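\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\im}{\mathbf i}
\newcommand{\eps}{\varepsilon}

\title{Four Regret Rates: A Classification of Online CMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small regret and constraint violation can be made over $K$ episodes in a tabular Constrained Markov Decision Process (CMDP) with unknown transitions and unknown Bernoulli rewards and utilities. For every feasible instance with means in $(0,1)$, we determine the minimax rate over a small neighborhood of it. Exactly four rates occur:
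\[
O(1),\qquad \Theta\big(\sqrt{K/\log K}\big),\qquad \Theta\big(\sqrt K\big),\qquad \Theta\big(\sqrt{K\log K}\big).
\]
The linear program of the instance decides which one applies. No gap, non-degeneracy or Slater condition is assumed. When Slater's condition holds, only the first three rates occur, and they are attained with zero violation. One algorithm, which is not told the neighborhood, attains the last three rates and has $O(\log^2K)$ in place of the first. We also find the minimax rate of the well-separated CMDPs introduced by Zhou, Wei and Ying. It is $\Theta(\log K)$ with one constraint and $\Theta(\sqrt K)$ with two or more.
\end{abstract}

\section{Introduction}
In an unconstrained Markov decision process, the reward gap explains the difficulty of learning. Regret is logarithmic when the gap is bounded below, and of order $\sqrt K$ near a tie. Constraints change this picture. An optimal policy of a CMDP generally randomizes \citep{Altman}, so the learner has to find both the actions to use and their probabilities.

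\citet{ZWY} proposed a gap for CMDPs. They call an instance \emph{well separated} if every restriction of the action space either keeps an optimal policy or costs a constant amount. Their algorithm, PRI, prunes the action space and then tunes the few random decisions that remain. They obtain $\tilde O(\sqrt K)$ regret with zero violation, and argue that the precision needed in the tuning makes $\sqrt K$ unavoidable. This leads to the following question.
\begin{center}
{\bf Which property of a CMDP determines its optimal regret and constraint violation, and which rates are possible?}
\end{center}

There are two obstacles. $(i)$ Regret and violation are expectations of signed sums, so errors in opposite directions cancel. What matters is the \emph{bias} of the learner's action frequencies, and a lower bound on estimation error does not bound this bias. $(ii)$ A linear program (LP) can be degenerate in several ways. Optimal solutions can tie, an action can enter the support, the binding constraints can change, and the multipliers can blow up. These events turn out to have different costs.

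We answer the question for tabular CMDPs. Our contributions are as follows.
\begin{itemize}
\item We divide the feasible instances into four types and prove that their local minimax rates are $O(1)$, $\Theta(\sqrt{K/\log K})$, $\Theta(\sqrt K)$ and $\Theta(\sqrt{K\log K})$. Under Slater's condition, the first two types are those whose optimal solution stays unique and keeps its support under perturbation. They are distinguished by whether the \emph{limited stochasticity} inequality behind PRI is tight.
\item We give one algorithm that adapts to the type. Its main new step plays a mixture of at most $N+1$ policies, where $N$ is the number of constraints. The mixture weights are made to oscillate with the data so that their bias falls below $1/\sqrt K$. The lower bounds use the growth of expected reward as a function of a complex model parameter.
\item We show that the minimax rate of well-separated CMDPs is $\Theta(\log K)$ for $N=1$ and $\Theta(\sqrt K)$ for $N\ge2$. The one-constraint example used for the lower bound of \citet{ZWY} in fact admits bounded regret with zero violation. Their lower bound is nevertheless true, by an example with two constraints.
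\end{itemize}
These results concern the dependence on $K$. The constants depend on the neighborhood and are not optimized, and we do not claim that the adaptive algorithm is computationally efficient.

\section{Related Work}
{\bf Worst-case bounds for online CMDPs.} \citet{Efroni} obtained $\tilde O(\sqrt K)$ regret and violation by optimism. \citet{Liu21} obtained zero or bounded violation, and \citet{TripleQ} and \citet{ZWY} gave model-free algorithms. Criteria that forbid cancellation are studied by \citet{Efroni}, \citet{Chen} and \citet{Muller}. We use the signed criteria of \citet{ZWY}.

{\bf Instance-dependent bounds.} Logarithmic regret under non-degeneracy is known for bandits with knapsacks \citep{LSY,SS}, where the process stops when a budget runs out. \citet{JY} identify one optimal basis of a CMDP and re-solve on it. This gives logarithmic bounds for a fixed instance, with a generative model as the main setting. \citet{BY} proves logarithmic regret and $\tilde O(\sqrt K)$ violation for non-degenerate constrained contextual bandits. Our first type is the counterpart of these non-degenerate cases. Our lower bounds show that near an instance of any other type, no online logarithmic bound on both criteria can hold with a uniform constant. Table~\ref{tab} compares the guarantees.

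{\bf Classification and bias reduction.} Classifications of regret are known for partial monitoring \citep{Bartok} and adaptive linear-quadratic control \citep{Liu26}. We know of none for CMDPs. \citet{HP} showed that non-differentiable functionals have no locally unbiased estimators. The idea of gaining a logarithmic factor by estimating a trigonometric or polynomial approximation without bias comes from functional estimation \citep{LNS,CL}. The stability condition in Appendix~\ref{app:lem} is a version of N\"urnberger's condition in parametric optimization; see \citet{Canovas}.

\begin{table}[t]
\centering\small
\caption{Dependence on $K$. Zero violation in our rows requires Slater's condition.}\label{tab}
\begin{tabular}{llll}
\toprule
Work & Instances & Regret & Violation\\
\midrule
\citet{Efroni} & feasible & $\tilde O(\sqrt K)$ & $\tilde O(\sqrt K)$\\
\citet{ZWY} & well separated, Slater & $\tilde O(\sqrt K)$ & $0$\\
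\citet{JY} & fixed instance, generative model & $O(\log K)$ & $O(\log K)$\\
\citet{BY} & non-degenerate contextual bandit & $O(\log K)$ & $\tilde O(\sqrt K)$\\
\midrule
This paper & neighborhood of type I & $O(1)$ & same, or $0$\\
& neighborhood of type II & $\Theta(\sqrt{K/\log K})$ & same, or $0$\\
& neighborhood of type III & $\Theta(\sqrt K)$ & same, or $0$\\
& neighborhood of type IV & $\Theta(\sqrt{K\log K})$ & same\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
Fix $S$ states, $A$ actions, a horizon $H$, an initial state and thresholds $\rho^{(1)},\dots,\rho^{(N)}\in[0,H]$. An \emph{instance} $\theta$ assigns to every triple $i=(h,x,a)$ a vector $\theta(i)$. It consists of a transition distribution, a mean reward $r_i$ and mean utilities $g^1_i,\dots,g^N_i$. On visiting $i$, the learner observes the next state and Bernoulli signals with these means, all independent. The learner knows $K$ but not $\theta$.

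Let $q^\pi_\theta$ be the occupancy measure of policy $\pi$, so that $q^\pi_{\theta,i}$ is the probability of visiting $i$. The occupancy measures form a polytope $Q_\theta$, cut out by the flow equations and nonnegativity. It is the convex hull of the measures of deterministic Markov policies, and each of its points is the measure of a Markov policy \citep{Altman}. Write
\[
V(q)=\langle r,q\rangle,\qquad W^n(q)=\langle g^n,q\rangle,\qquad c^n(q)=W^n(q)-\rho^{(n)},
\]
with a subscript $\theta$ when needed. The CMDP is the LP
\[
V^*(\theta)=\max\{V(q):q\in Q_\theta,\ c(q)\ge0\}.
\]
It has Slater constant at least $\delta>0$ if $c(q)\ge\delta\one$ for some $q\in Q_\theta$.

For a learning algorithm, let $\bar q\in Q_\theta$ list the expected fraction of the $K$ episodes in which each triple is visited. The criteria of \citet{ZWY} are
\[
\mathrm{Regret}(K)=K\big(V^*(\theta)-V(\bar q)\big),\qquad \mathrm{Violation}^n(K)=-Kc^n(\bar q).
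\]
The \emph{loss} is the largest of these $N+1$ numbers. \emph{Zero violation} means that all $N$ violations are nonpositive. For a set $\cB$ of feasible instances, $\cR_K(\cB)$ is the infimum over algorithms of the worst loss on $\cB$.

The \emph{ball} $B(\theta_0,\eta)$ consists of the feasible instances that have the same zero transition probabilities as $\theta_0$ and differ from it by at most $\eta$ in every parameter. Triples that no policy can reach are ignored in this definition. Throughout, $\theta_0$ denotes a feasible instance whose reward and utility means lie in $(0,1)$.

For $u\in\R^N$, let $\theta^u$ be obtained by adding $u_n$ to $g^n$ at all triples with $h=1$. This replaces $c$ by $c+u$ and changes nothing else in the LP. The optimal multipliers of a feasible $\theta$ form the nonempty polyhedron
\[
\Lambda(\theta)=\Big\{\lambda\ge0:\max_{q\in Q_\theta}\big[V(q)+\lambda\cdot c(q)\big]=V^*(\theta)\Big\}.
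\]
The \emph{price} of $\theta$ is $p(\theta)=\min\{\|\lambda\|_1:\lambda\in\Lambda(\theta)\}$. By LP duality, it is the right derivative at $0$ of the concave, piecewise linear function $t\mapsto V^*(\theta^{t\one})$, and
\begin{equation}\label{eq:price}
V(q)\le V^*(\theta)+p(\theta)\max_n\big(-c^n(q)\big)_+\qquad\text{for all }q\in Q_\theta.
\end{equation}
A Slater constant $\delta$ implies $p(\theta)\le H/\delta$.

\section{SDO (Screening-Debiasing-Optimism)}
We first define the four types and state two structural lemmas. Call $\theta_0$ \emph{calm} if the price is bounded on some ball around it. Call it \emph{stable} if it is calm and, on some ball around it, every instance has a unique optimal occupancy measure and all these measures have the same support.
\begin{center}
\begin{tabular}{ll}
Type I: & stable, and $\Lambda(\theta_0)$ has one vertex.\\
Type II: & stable, and $\Lambda(\theta_0)$ has more than one vertex.\\
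Type III: & calm but not stable.\\
Type IV: & not calm.
\end{tabular}
\end{center}
Slater's condition implies calmness, so it rules out type IV.

For a stable instance, let $D_{h,x}$ be the set of actions that the optimal solution uses at $(h,x)$. Let $d=\sum(|D_{h,x}|-1)$, summed over the pairs it visits, and let $b$ be the number of binding constraints. Limited stochasticity \citep{Koole,Ross} is the inequality $d\le b\le N$.

Near a stable instance, the problem reduces to mixing a few fixed policies. A \emph{chart of size $L\ge1$} for a set $\cB$ consists of Markov policies $\pi^0,\dots,\pi^d$ with $d\le N$ and a map
\[
\alpha:\R^m\to\Big\{a\in\R^{d+1}:\sum_ja_j=1\Big\},\qquad m=(d+1)(N+1),
\]
that is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$ and has the following property. Let $\mu(\theta)\in[0,H]^m$ list the reward and utility values of the $d+1$ policies. For every $\theta\in\cB$, the weights $\alpha(\mu(\theta))$ are all at least $1/(2N+2)$, and the mixture of the policies with these weights is optimal for $\theta$. The chart is \emph{smooth} if $\alpha$ also has an $L$-Lipschitz derivative.

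\begin{lemma}[Stable Instances]\label{lem:stable}
Let $\theta_0$ be stable.
\begin{itemize}
\item[(a)] Some ball around $\theta_0$ has a chart. For type I the chart can be taken smooth.
\item[(b)] For type II, every ball around $\theta_0$ contains a segment $\{\theta_0^{u+tv}:|t|\le t_0\}$ on which $V^*$ is piecewise linear with a corner at $t=0$.
\item[(c)] Under Slater's condition, $\theta_0$ has type I if $d=b$ and type II if $d<b$.
\end{itemize}
\end{lemma}

\begin{lemma}[Unstable Instances]\label{lem:unstable}
If $\theta_0$ has type III, every ball around it contains one of the following.
\begin{itemize}
\item A \emph{tie}: an instance with two optimal occupancy measures.
\item An \emph{entry}: a segment $\{\theta_1^{tu}:0\le t\le t_0\}$ along which $(1-t)q+tq'$ is optimal, where $q,q'\in Q_{\theta_1}$ and $q_i=0<q'_i$ for some triple $i$.
\end{itemize}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:lem}.

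Algorithm~\ref{alg:main} explores briefly to locate the instance, and then uses the best subroutine that is valid on the resulting ball. The constants $C_1$ and $C_2$ below depend only on $S,A,H,N$. They are fixed in Appendices~\ref{app:deb} and~\ref{app:opt}.

\begin{algorithm}[ht]
\caption{SDO}\label{alg:main}
\begin{algorithmic}
\State \textbf{Screening:} play uniformly random actions for $\ell=\lceil\log^2K\rceil$ episodes.
\State Form the empirical instance $\hat\theta$. Set $\eta_K=(\log K)^{-1/4}$, $\hat\cB=B(\hat\theta,2\eta_K)$ and $\hat p=\sup_{\hat\cB}p$.
\State Use the remaining $K-\ell$ episodes as follows.
\If{$\hat\cB$ has a smooth chart of integer size $L\le(\log K)^{1/4}$}
\State Run Debiasing with such a chart of least $L$ and reserve $\zeta=H\ell+1$.
\ElsIf{$\hat\cB$ has a chart of integer size $L\le(\log K)^{1/4}$}
\State Run Debiasing with such a chart of least $L$ and reserve $\zeta=H\ell+1$.
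\ElsIf{$\hat p\le\sqrt{\log K}$} run penalized Optimism with $\Gamma=1+2\hat p$.
\Else{} run constrained Optimism.
\EndIf
\end{algorithmic}
\end{algorithm}

For Debiasing, fix a smooth even function $\chi:\R^m\to[0,1]$ supported in $[-1,1]^m$ with $\chi(0)=1$. Let $\mathbf e\in\R^m$ be the indicator of the utility coordinates, and write $\im=\sqrt{-1}$.

\begin{algorithm}[ht]
\caption{Debiasing ($K$ episodes, a chart of size $L$, reserve $\zeta$)}\label{alg:deb}
\begin{algorithmic}
\State Set $\xi=C_1L/K$ if the chart is smooth, and $\xi=C_1L/\sqrt{K\log K}$ otherwise.
\State Set $\eps=H\xi+\zeta/K$ and $\tilde\alpha(\cdot)=\alpha(\cdot-\eps\mathbf e)$.
\State Set $M=\lfloor K/(8N+8)\rfloor$, $\beta=\frac1{16(m+1)}$, $\tau=M^{-1/2+\beta}$ and $R=\frac{\sqrt{M\log M}}{4mH}$.
\For{$k=1,\dots,2M$}
\State Play each $\pi^j$ once, and record the total rewards and utilities as $X_k\in[0,H]^m$.
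\EndFor
\State Set $\bar\mu=\frac1M\sum_{k\le M}X_k$ and $\varphi(z)=\big(\tilde\alpha(\bar\mu+z)-\tilde\alpha(\bar\mu)\big)\,\mathbb I\{\|z\|_\infty\le2\tau\}$.
\State With $\hat\varphi(\omega)=\int\varphi(z)e^{-\im\omega\cdot z}dz$, compute
\[
\hat a=\tilde\alpha(\bar\mu)+\frac1{(2\pi)^m}\,\mathrm{Re}\int\chi(\omega/R)\,\hat\varphi(\omega)\prod_{k=M+1}^{2M}\Big(1+\frac{\im\,\omega\cdot(X_k-\bar\mu)}M\Big)d\omega.
\]
\State If some $\hat a_j<1/(4N+4)$, replace $\hat a$ by the uniform weights.
\State In each remaining episode, play $\pi^j$ with probability $\frac{K\hat a_j-2M}{K-2M(d+1)}$.
\end{algorithmic}
\end{algorithm}

The idea is as follows. Substituting an empirical mean into $\alpha$ averages $\alpha$ over a window of width $K^{-1/2}$, which leaves a bias of that order at a corner. Algorithm~\ref{alg:deb} narrows the window to $(K\log K)^{-1/2}$ by estimating each Fourier mode of $\alpha$ almost without bias. This makes the weights fluctuate more. Since the optimal weights are bounded away from zero, the fluctuating weights can still be played.

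\begin{algorithm}[ht]
\caption{Optimism ($K$ episodes)}\label{alg:opt}
\begin{algorithmic}
\State Set $w(0)=1$. For $j\ge1$, set $w(j)=K^{1/4}j^{-3/4}$ (penalized) or $w(j)=\sqrt{2\log K/j}$ (constrained).
\For{$k=1,\dots,K$}
\State Let $\mathcal C_k$ be the set of all instances $\theta'$ such that, for each triple $i$ visited $j\ge1$ times so far, $\theta'(i)$ is within $w(j)$ of its empirical value in $\ell_\infty$.
\State Choose a Markov policy $\pi_k$ and $\theta'\in\mathcal C_k$ so that $q=q^{\pi_k}_{\theta'}$ maximizes
\State \quad (penalized) $V_{\theta'}(q)-\Gamma\max_n(\eps-c^n_{\theta'}(q))_+$, where $\eps=3C_2/\sqrt K$;
\State \quad (constrained) $V_{\theta'}(q)$ subject to $c_{\theta'}(q)\ge0$, with any $\pi_k$ if this is infeasible.
\State Play $\pi_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

The constrained version of Algorithm~\ref{alg:opt} is essentially the optimistic algorithm of \citet{Efroni}. The penalized version removes the logarithm by letting the confidence level depend on $K/j$, as in MOSS \citep{MOSS}.

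\begin{theorem}\label{thm:main}
For every $\theta_0$ there is $\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0]$ as $K\to\infty$.
\begin{itemize}
\item The minimax loss is
\[
\cR_K\big(B(\theta_0,\eta)\big)=\begin{cases}
O(1)&\text{for type I},\\
\Theta(\sqrt{K/\log K})&\text{for type II},\\
\Theta(\sqrt K)&\text{for type III},\\
\Theta(\sqrt{K\log K})&\text{for type IV}.
\end{cases}
\]
\item SDO, which knows neither $\theta_0$ nor $\eta$, attains these bounds uniformly on the ball, with $O(\log^2K)$ in place of $O(1)$.
\item If $\theta_0$ satisfies Slater's condition, the upper bounds in both items hold with zero violation for all large $K$.
\end{itemize}
\end{theorem}
We prove this theorem in the next section.

We next turn to the class of \citet{ZWY}. For a family $\cD$ of nonempty action sets, one for each $(h,x)$, let
\[
\sigma_\cD=\min_q\max\Big\{V^*-V(q),\ \max_n\big(-c^n(q)\big)\Big\},
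\]
where $q$ ranges over the occupancy measures of policies that use only actions in $\cD$. Let $\mathcal W_N(\sigma,\delta)$ be the set of instances with $N$ constraints and Slater constant at least $\delta$ for which every $\sigma_\cD$ is either $0$ or at least $\sigma$.

\begin{theorem}\label{thm:sep}
Fix $S,A,H,N$, the thresholds and $\sigma,\delta>0$. For large $K$, zero violation can be attained on all of $\mathcal W_N(\sigma,\delta)$ with regret $O(\log K)$ if $N=1$, and with regret $O(\sqrt K)$ for any $N$. Conversely, for $H=1$, $A=2$, $\sigma=1/4$, $\delta=1/6$ and suitable thresholds, the minimax loss is $\Omega(\log K)$ if $N=1$ and $\Omega(\sqrt K)$ if $N\ge2$.
\end{theorem}
The proof is in Appendix~\ref{app:sep}.

\section{Analysis}
We always take $\eta_0$ so small that, within distance $2\eta_0$ of $\theta_0$, the means stay away from $0$ and $1$ and the positive transition probabilities stay away from $0$. We first state the guarantee of each component.

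\begin{theorem}[Screening]\label{thm:scr}
Uniformly over $\theta\in B(\theta_0,\eta_0)$, with probability $1-o(K^{-2})$, the instance $\hat\theta$ has the same zero transitions as $\theta$ and is within $\eta_K$ of it.
\end{theorem}
\begin{proof}
Each reachable triple is visited with probability bounded below in every screening episode. So all of them are visited $\Omega(\ell)$ times, except with probability $e^{-\Omega(\ell)}$. Hoeffding's inequality and a union bound over visit counts then give accuracy $\eta_K$, except with probability $O(\ell)e^{-\Omega(\log^{3/2}K)}$. An impossible transition is never observed. Every possible one has probability greater than $\eta_K$ for large $K$, so its estimate is positive.
\end{proof}

\begin{theorem}[Debiasing]\label{thm:deb}
Let $\cB$ have a chart of size $L\le\log K$, and let $0\le\zeta\le K^{1/4}$. For $K$ large in terms of $H$ and $N$, the loss of Debiasing on every $\theta\in\cB$ is at most
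\[
C\big(L^2\sqrt{K/\log K}+L\zeta\big),\qquad\text{or}\qquad C(L^2+L\zeta)\ \text{ if the chart is smooth},
\]
where $C=C(H,N)$. If also $\theta^{-\eps\one}\in\cB$, every violation is at most $-\zeta$.
\end{theorem}
The proof is in Appendix~\ref{app:deb}.

\begin{theorem}[Optimism]\label{thm:opt}
Let $\theta$ be feasible. Constrained Optimism has loss $O(\sqrt{K\log K})$, with a constant depending only on $S,A,H,N$. If $\Gamma\ge\max\{1,2p(\theta)\}$, penalized Optimism has loss at most $8C_2\Gamma\sqrt K$. If also the LP of $\theta^{-\eps\one}$ is feasible and has price at most $\Gamma/2$, every violation is at most $-C_2\sqrt K$.
\end{theorem}
The proof is in Appendix~\ref{app:opt}.

\begin{theorem}[Lower Bounds]\label{thm:low}
For each $\eta\in(0,\eta_0]$, the minimax loss on $B(\theta_0,\eta)$ is $\Omega(\sqrt{K/\log K})$ for type II, $\Omega(\sqrt K)$ for type III and $\Omega(\sqrt{K\log K})$ for type IV.
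\end{theorem}
The proof is in Appendix~\ref{app:low}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cB_0=B(\theta_0,2\eta_0)$. Decrease $\eta_0$ so that $\cB_0$ has the chart of Lemma~\ref{lem:stable}, of integer size $L_0$, if $\theta_0$ is stable. Arrange likewise that the price on $\cB_0$ is at most some $p_0$ if $\theta_0$ is calm, and that $\cB_0$ has a common Slater constant if $\theta_0$ satisfies Slater's condition.

The lower bounds are Theorem~\ref{thm:low}. For the minimax upper bounds, use Debiasing with $\zeta=0$ for types I and II, penalized Optimism with $\Gamma=1+2p_0$ for type III, and constrained Optimism for type IV. Under Slater's condition, $\theta^{-\eps\one}\in\cB_0$ for all $\theta\in B(\theta_0,\eta)$ once $K$ is large, so the violation is zero.

Now consider SDO. Screening costs at most $H\ell$, and the failure event of Theorem~\ref{thm:scr} costs $o(1)$. Outside that event, $\theta\in\hat\cB\subseteq\cB_0$ for large $K$. The four branches then have losses
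\[
O(L\log^2K),\qquad O(L^2\sqrt{K/\log K}),\qquad O(\Gamma\sqrt K),\qquad O(\sqrt{K\log K}).
\]
By the thresholds in Algorithm~\ref{alg:main}, the first three are always $O(\log^{9/4}K)$, $O(\sqrt K)$ and $O(\sqrt{K\log K})$. This settles type IV. For type III, $\hat p\le p_0$, so $\Gamma$ is bounded and the last branch is not reached. For types I and II, the chart of $\cB_0$ is also a chart of $\hat\cB$. Type II therefore takes one of the first two branches, with $L\le L_0$ in the second. Type I takes the first branch with $L\le L_0$.

Under Slater's condition, $\theta^{-\eps\one}$ is feasible, and it lies in $\hat\cB$ because $\eps\le\eta_K$. The subroutine therefore has violation at most $-(H\ell+1)$. For large $K$ this pays for screening and for the failure event.
\end{proof}

\section{Examples}
\subsection{Two Actions}
All four types occur with $H=1$, two actions and mean rewards $(3/4,1/4)$.
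\begin{center}
\begin{tabular}{llll}
\toprule
Type & Mean utilities & Threshold & Reason\\
\midrule
I & $(1/4,3/4)$ & $1/2$ & both actions stay in use, $d=b=1$\\
II & $(1/4,3/4)$, twice & $1/2$, twice & both actions stay in use, $d=1$, $b=2$\\
III & $(1/4,3/4)$ & $1/4$ & any tightening brings in action 2\\
IV & $(1/2,1/2)$ & $1/2$ & utilities $(1/2-s,1/2+s)$ have price $1/(4s)$\\
\bottomrule
\end{tabular}
\end{center}
In the second row the two constraints have independent signals, and either one can be the tighter in a nearby instance.

\subsection{The Four-State CMDP}
In the lower-bound example of \citet{ZWY}, rewards and utilities are known and only one transition probability $\vartheta$ is unknown. Taking action $u$ at the first step yields total reward $H-1$ and no utility. Taking $v$ yields no reward, and utility $H-1$ with probability $\vartheta$ and $(H-1)/2$ otherwise. The threshold is $(H-1)/3$, so the optimal probability of $v$ is $\pi_v^*=2/(3(1+\vartheta))$.

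Play $v$ until the total observed utility reaches $K(H-1)/3$, and play $u$ afterwards. The switch occurs after $\tau_0\le\lceil2K/3\rceil$ episodes, so the violation is zero. Wald's identity gives
\[
\E[\tau_0]\,(1+\vartheta)/2\le K/3+1.
\]
The regret $(H-1)(\E\tau_0-K\pi_v^*)$ is thus at most $2(H-1)$ for every $\vartheta$. The argument for $\Omega(H\sqrt K)$ in that paper assumes that the probability of $v$ in each episode lies between the optimal values for two nearby instances. The rule above does not satisfy this assumption.

Now add a second, known constraint: the probability of $v$ must be at least $4/9$. For $\vartheta\in[1/4,3/4]$,
\[
\pi_v^*=\max\Big\{\frac2{3(1+\vartheta)},\frac49\Big\}\in\Big[\frac49,\frac8{15}\Big].
\]
This family is well separated and has a common Slater constant. The two first actions give a chart, and $V^*$ has a corner at $\vartheta=1/2$. By Theorem~\ref{thm:deb} and Lemma~\ref{lem:corner}, its minimax loss is $\Theta(\sqrt{K/\log K})$. So this rate also occurs when rewards and utilities are known and deterministic.

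\section{Conclusions}
The local minimax rate of a tabular CMDP is determined by how its LP responds to perturbations. A change in the binding constraints of a stable instance can cost $\sqrt{K/\log K}$. A tie or a change in the support costs $\sqrt K$, and unbounded prices cost $\sqrt{K\log K}$. Randomization alone costs only a constant. The fast rates rely on the cancellation that the expected, signed criteria allow. We have not determined the leading constants, or classified all families in which some parameters are known exactly.

\appendix

\section{Proofs of the Technical Lemmas}\label{app:lem}
Fix an optimal solution $q^*$ of $\theta_0$, and let $D$ be its support. The support of $q^\pi_\theta$ is the same for all $\theta$ in a ball. Let $F_\theta$ be the face of $Q_\theta$ consisting of the measures supported in $D$. Its relative interior consists of those with support exactly $D$. Its affine hull is cut out in $\R^D$ by the flow equations at the pairs $(h,x)$ that occur in $D$. These equations are triangular in $h$, hence linearly independent. So the direction space $T_\theta$ of the face has dimension $d=\sum(|D_{h,x}|-1)$ and depends continuously on $\theta$. Write $T=T_{\theta_0}$.

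A \emph{generalized (Fritz John) multiplier} of $\theta$ is a probability vector $y=(y_0,\dots,y_N)$ such that
\[
\cL_y=y_0V+\sum_{n\ge1}y_nc^n
\]
has maximum $y_0V^*(\theta)$ on $Q_\theta$. In that case every optimal $q$ maximizes $\cL_y$ and has $y_nc^n(q)=0$ for all $n\ge1$. Conversely, if some feasible $q$ has these two properties, then $y$ is a generalized multiplier.

Say that $\theta$ satisfies \emph{condition (S)} if each of its generalized multipliers $y$ has the following properties.
\begin{itemize}
\item[(S1)] Every maximizer of $\cL_y$ is supported in $D$.
\item[(S2)] No nonzero $w\in T_\theta$ has $W^n(w)=0$ for all $n\ge1$ with $y_n>0$.
\end{itemize}

\subsection{Condition (S) Implies Stability}\label{app:S}
Assume that $\theta_0$ satisfies (S).

\emph{Step 1: uniqueness and support.} Let $\theta_k\to\theta_0$ within a ball, with optimal solutions $q_k$ and generalized multipliers $y_k$. Pass to a subsequence with $(q_k,y_k)\to(q,y)$. Then $q$ is feasible for $\theta_0$ and $y_nc^n(q)=0$. Since $q^\pi_{\theta_k}\to q^\pi_{\theta_0}$ for every $\pi$, the point $q$ also maximizes $\cL_y$. Hence $y$ is a generalized multiplier of $\theta_0$. By (S1), $q-q^*\in T$, and then (S2) gives $q=q^*$.

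A deterministic policy whose occupancy is not supported in $D$ is strictly suboptimal for $\cL_y$. There are finitely many such policies, so (S1) holds for $(\theta_k,y_k)$ when $k$ is large. So does (S2), because injectivity is an open condition and the support of $y_k$ eventually contains that of $y$.

The sequence was arbitrary. Thus (S) holds throughout a small ball, and optimal solutions tend to $q^*$ as $\theta\to\theta_0$. By (S1) and (S2), each instance in this ball has a unique optimal solution $q^*(\theta)$. After shrinking the ball, its support is exactly $D$.

\emph{Step 2: vertices.} We use the following fact for $\theta$ in this ball.
\begin{itemize}
\item[($*$)] Let $\lambda\in\Lambda(\theta)$. Let $\nu\in\R^N$ be supported on the binding constraints, with $\sum_n\nu_nW^n=0$ on $T_\theta$. Then $\lambda+s\nu\in\Lambda(\theta)$ whenever $|s|$ is small and $\lambda+s\nu\ge0$.
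\end{itemize}
Indeed, $\nu\cdot c$ vanishes on $F_\theta$, and the vertices of $Q_\theta$ outside $F_\theta$ remain strictly suboptimal.

Let $\lambda$ be a vertex of $\Lambda(\theta)$ with support $J$. By ($*$), the functionals $(W^n)_{n\in J}$ are linearly independent on $T_\theta$. By (S2), they form a basis of its dual, so $|J|=d\le N$. Every multiplier satisfies $V+\sum_n\lambda_nW^n=0$ on $T_\theta$, so $\lambda$ is the only multiplier supported in $J$.

Now let $\theta_k\to\theta_0$, and let $\lambda_k$ be vertices of $\Lambda(\theta_k)$ with a common support $J$. Along a subsequence, $(1,\lambda_k)/(1+\|\lambda_k\|_1)$ tends to a generalized multiplier $y$ of $\theta_0$. As $|J|=d$, (S2) forces $y_n>0$ for all $n\in J$ and makes $(W^n)_{n\in J}$ a basis on $T$. Since $y_0V+\sum_{n\in J}y_nW^n=0$ on $T$ and $y\ne0$, we get $y_0>0$. So $\lambda_k$ converges to a multiplier of $\theta_0$ with support $J$. It is the only one supported in $J$, hence a vertex.

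Consequently there are a smaller ball and a constant $C$ with the following property. For each $\theta$ in the ball and each vertex $\lambda$ of $\Lambda(\theta)$, with support $J$,
\begin{equation}\label{eq:vert}
J\text{ is the support of a vertex of }\Lambda(\theta_0),\qquad 1/C\le\lambda_n\le C\quad(n\in J).
\end{equation}
In particular the price is bounded on the ball, and $\theta_0$ is stable.

\subsection{Proof of Lemma~\ref{lem:unstable} (Unstable Instances)}\label{app:U}
A type III instance is calm and, by Appendix~\ref{app:S}, violates (S). We show that every ball around a calm $\theta_0$ that violates (S) contains a tie or an entry. Either one contradicts stability, so this also shows that \emph{every stable instance satisfies} (S).

Let $y$ violate (S1) or (S2), and let $s>0$ be small. If $y_0>0$, put $\theta_1=\theta_0$ and $\lambda_n=y_n/y_0$. If $y_0=0$, define $\theta_1$ by replacing each $g^n$ with
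\[
g^n-sr+sV(q^*)\,\mathbb I\{h=1\},
\]
and put $\lambda_n=y_n/s$. In the latter case the slacks become $c^n(q)-s(V(q)-V(q^*))$, and the Lagrangian of $\theta_1$ at $\lambda$ is $V(q^*)+\cL_y/s$. In both cases $q^*$ is optimal for $\theta_1$, we have $\lambda\in\Lambda(\theta_1)$, and the Lagrangian has the same maximizers as $\cL_y$.

Suppose (S1) fails. Take a maximizer $q'$ with $q'_i>0=q^*_i$, and put $u=c_{\theta_1}(q^*)-c_{\theta_1}(q')$. In $\theta_1^{tu}$, the point $(1-t)q^*+tq'$ has slack vector $c_{\theta_1}(q^*)$ and maximizes the Lagrangian. It is therefore optimal, which gives an entry.

Suppose (S2) fails with the vector $w$. Let $\theta_2=\theta_1^u$, where $u_n=s\,\mathbb I\{\lambda_n=0\}$. Then $q^*$ is still optimal, and all constraints with $\lambda_n=0$ are strictly slack. For small $|t|$ we have $q^*+tw\in Q_{\theta_2}$. If $V(w)=0$, this point is feasible and optimal, which gives a tie.

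If $V(w)\ne0$, then $y_0=0$, because $\cL_y$ is constant on $F_{\theta_0}$. Choose the sign of $w$ so that $V(w)>0$. For small $t>0$, the point $q^*+tw$ gains $tV(w)$ in reward and violates the constraints of $\theta_2$ by only $stV(w)$. By \eqref{eq:price}, $p(\theta_2)\ge1/s$. Letting $s\to0$ contradicts calmness, so this case does not occur. \qed

\subsection{Proof of Lemma~\ref{lem:stable} (Stable Instances)}
By Appendix~\ref{app:U}, condition (S) holds, so the conclusions of Appendix~\ref{app:S} apply.

(a) Choose $d+1$ affinely independent points in the relative interior of $F_{\theta_0}$ with average $q^*$. Let $\pi^0,\dots,\pi^d$ be their Markov policies. For $\theta$ near $\theta_0$, the measures $q_\theta^{\pi^j}$ form an affine basis for $F_\theta$. The coordinates $a(\theta)$ of $q^*(\theta)$ in this basis tend to the uniform vector as $\theta\to\theta_0$. They are thus at least $1/(2N+2)$ on a small ball.

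The reward and slacks of a mixture $a$ depend on $\theta$ only through $\mu=\mu(\theta)$. Denote them by $V_\mu(a)$ and $c_\mu^n(a)$. If $J$ is the support of a vertex of $\Lambda(\theta_0)$, the linear system
\begin{equation}\label{eq:sys}
\sum_ja_j=1,\qquad c^n_\mu(a)=0\quad(n\in J)
\end{equation}
is nonsingular at $\mu(\theta_0)$, and so has a bounded inverse nearby.

Take $\theta,\theta'$ in the ball, with value vectors $\mu,\mu'$ and weights $a,a'$. Put $\Delta=\|\mu-\mu'\|_\infty$. Let $\lambda$ be a vertex of $\Lambda(\theta)$ with support $J$, so that $a$ solves \eqref{eq:sys}. The Lagrangian is constant on $F_\theta$, so
\begin{equation}\label{eq:lag}
V_\mu(a')+\sum_{n\in J}\lambda_nc_\mu^n(a')=V^*(\theta).
\end{equation}
Also $V_\mu(a')\ge V^*(\theta')-\Delta$ and $c_\mu^n(a')\ge-\Delta$. With \eqref{eq:vert}, this gives $V^*(\theta')\le V^*(\theta)+O(\Delta)$. By symmetry, $|V^*(\theta')-V^*(\theta)|=O(\Delta)$. The sum in \eqref{eq:lag} is therefore at most $O(\Delta)$, and each of its terms is at least $-C\Delta$. By the lower bound in \eqref{eq:vert}, $|c_\mu^n(a')|=O(\Delta)$ for $n\in J$. The bounded inverse gives $\|a-a'\|_1=O(\Delta)$.

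So $a(\theta)$ is a Lipschitz function of $\mu(\theta)$. Extend its coordinates $1,\dots,d$ to Lipschitz functions on $\R^m$ by McShane's theorem, and let coordinate $0$ be one minus their sum. This is a chart.

For type I, \eqref{eq:vert} leaves only one possible $J$. Then $a(\theta)$ is the solution of \eqref{eq:sys}, a smooth function of $\mu$ near $\mu(\theta_0)$. Multiplying its deviation from $a(\theta_0)$ by a smooth cutoff gives a smooth chart on a smaller ball.

(b) Let $\lambda',\lambda''$ be distinct vertices. Their supports $J',J''$ are distinct and have size $d$. For small $s>0$, put $u'_n=s\,\mathbb I\{n\notin J'\}$ and $u''_n=s\,\mathbb I\{n\notin J''\}$. Consider the piecewise linear function
\[
\psi(t)=V^*\big(\theta_0^{(1-t)u'+tu''}\big),\qquad0\le t\le1.
\]
The point $q^*$ is feasible for every $t$. Weak duality with $\lambda'$ and $\lambda''$ gives $\psi(0)=\psi(1)=V^*(\theta_0)$. Choose $w\in T$ with $W^n(w)=-u''_n$ for $n\in J'$. For small $t>0$, the point $q^*+tw$ is feasible at parameter $t$, and $V(w)=\lambda'\cdot u''>0$. So $\psi$ is not affine, and it has a corner in $(0,1)$.

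(c) Under Slater's condition $\Lambda(\theta_0)$ is bounded, so it has one vertex exactly when it is a single point. If $b=d$, the support of every vertex is the binding set, so there is one vertex. If $b>d$, take a vertex with support $J$ and a binding constraint $n\notin J$. There is a vector $\nu$ supported in $J\cup\{n\}$ with $\nu_n=1$ and $\sum_k\nu_kW^k=0$ on $T$. By ($*$), $\Lambda(\theta_0)$ contains a segment. \qed

\section{Proof of Theorem~\ref{thm:deb} (Debiasing)}\label{app:deb}
All constants here depend only on $H$ and $N$. The vectors $X_k$ are independent with mean $\mu=\mu(\theta)$. Put $u=\mu-\bar\mu$ and $\mathcal E=\{\|u\|_\infty\le\tau\}$. By Hoeffding's inequality,
\[
\Pr(\mathcal E^c)\le2m\exp(-2M^{2\beta}/H^2)=O(M^{-2}).
\]
Let $\Pi(\omega)$ be the product in Algorithm~\ref{alg:deb}. The entries of $\varphi$ sum to zero, so those of $\hat a$ sum to one.

\emph{The weights can be played.} We have $\|\varphi(z)\|_1\le2L\tau$ and $R\tau\le M^\beta\sqrt{\log M}$. Hence
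\begin{equation}\label{eq:U}
\int\chi(\omega/R)\|\hat\varphi(\omega)\|_1d\omega\le(2R)^m(4\tau)^m\,2L\tau=O\big(LM^{-7/16}(\log M)^{m/2}\big)=O(LM^{-3/8}).
\end{equation}
On the support of the integrand, $|\omega\cdot(X_k-\bar\mu)|\le mRH=\sqrt{M\log M}/4$. Therefore
\[
|\Pi(\omega)|\le\Big(1+\frac{\log M}{16M}\Big)^{M/2}\le M^{1/32}.
\]
On $\mathcal E$, it follows that $\|\hat a-\alpha(\mu)\|_1\le L\eps+L\tau+O(LM^{-1/4})=o(1)$. So for large $K$ the weights are not replaced on $\mathcal E$. In all cases the final weights satisfy $K\hat a_j\ge2M$, and the last step of the algorithm is well defined. The expected number of episodes that use $\pi^j$ is exactly $K\,\E\hat a_j$.

\emph{The bias.} Condition on a value of $\bar\mu$ in $\mathcal E$. With $s=\omega\cdot u$, independence gives $\E[\Pi(\omega)\mid\bar\mu]=(1+\im s/M)^M$. Here $|s|\le M^\beta\sqrt{\log M}$ and $2\beta\le1/16$. Telescoping the $M$ factors gives
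\[
\big|(1+\im s/M)^M-e^{\im s}\big|\le\frac{s^2}{2M}e^{s^2/(2M)}=O(M^{-7/8}).
\]
Let $\kappa(z)=(2\pi)^{-m}\int\chi(\omega)e^{\im\omega\cdot z}d\omega$. This is a real, even Schwartz function with integral one. By \eqref{eq:U} and Fubini's theorem,
\[
\E[\hat a\mid\bar\mu]=\tilde\alpha(\bar\mu)+\int\kappa(z)\,\varphi(u-z/R)\,dz+O(LM^{-5/4}).
\]
If $\|z\|_\infty\le R\tau$, then $\varphi(u-z/R)=\tilde\alpha(\mu-z/R)-\tilde\alpha(\bar\mu)$. For other $z$, the two sides differ by at most $2L\|z\|_\infty/R$. Since $R\tau=\Omega(M^\beta)$ and $\kappa$ decays faster than every power,
\[
\E[\hat a\mid\bar\mu]=\int\kappa(z)\,\tilde\alpha(\mu-z/R)\,dz+O(LM^{-5/4}).
\]
The integral is within $O(L/R)$ of $\tilde\alpha(\mu)$. For a smooth chart the linear term of the Taylor expansion integrates to zero, and the error is $O(L/R^2)$. Adding the contribution of $\mathcal E^c$, we obtain
\[
\|\E\hat a-\alpha(\mu-\eps\mathbf e)\|_1\le\xi
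\]
for a suitable $C_1=C_1(H,N)$. The constants in this estimate do not depend on $\eps$, so the choice of $C_1$ is not circular.

The mixture $\alpha(\mu)$ is optimal, so the loss is at most $KH(\xi+L\eps)$. This is the stated bound. If $\theta^{-\eps\one}\in\cB$, then $\alpha(\mu-\eps\mathbf e)$ is feasible for that instance and has slacks at least $\eps$ in $\theta$. Each violation is then at most $K(H\xi-\eps)=-\zeta$. \qed

\section{Proof of Theorem~\ref{thm:opt} (Optimism)}\label{app:opt}
All constants here depend only on $S,A,H,N$. By the Bellman equations, the reward or utility values of a Markov policy $\pi$ in two instances $\theta,\theta'$ differ by at most
\begin{equation}\label{eq:sim}
(1+HS)\sum_iq^\pi_{\theta,i}\,\|\theta(i)-\theta'(i)\|_\infty.
\end{equation}
Draw the observations at each triple in advance, and let $\hat\theta_j(i)$ be the average of the first $j$. Put
\[
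\Delta=\max_{i,\ 1\le j\le K}\big(\|\hat\theta_j(i)-\theta(i)\|_\infty-w(j)\big)_+.
\]
Let $j_k(i)$ be the number of visits to $i$ before episode $k$. Moving each $\theta(i)$ along the segment toward its empirical value shows that $\mathcal C_k$ contains an instance within $\Delta$ of $\theta$. Every member of $\mathcal C_k$ is within $2w(j_k(i))+\Delta$ of $\theta$ at $i$. A triple is visited at most once per episode, so
\begin{equation}\label{eq:count}
\E\sum_k\sum_iq^{\pi_k}_{\theta,i}\,w(j_k(i))\le HSA\sum_{j<K}w(j).
\end{equation}

\emph{Constrained version.} By Hoeffding's inequality, $\Pr(\Delta>0)=O(K^{-3})$. When $\Delta=0$, the true instance lies in every $\mathcal C_k$. The chosen pair is then feasible and has value at least $V^*(\theta)$. By \eqref{eq:sim} and \eqref{eq:count}, the loss is $O(\sum_{j<K}w(j))=O(\sqrt{K\log K})$.

\emph{Penalized version.} Now $\sum_{j<K}w(j)\le1+4\sqrt K$. Let $Z_j$ be the centered partial sums of one coordinate at one triple. Doob's inequality gives $\E\max_{j<2^{l+1}}Z_j^4=O(4^l)$. Since $(|z|-w)_+\le z^4/w^3$,
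\[
\E\max_{2^l\le j<2^{l+1}}\big(|Z_j|/j-w(j)\big)_+=O\big(K^{-3/4}2^{l/4}\big).
\]
Summing over $2^l\le K$ and over coordinates gives $\E\Delta=O(K^{-1/2})$.

Let $\Phi(q)=V_\theta(q)-\Gamma\max_n(\eps-c_\theta^n(q))_+$, a concave function on $Q_\theta$. The choice of $\pi_k$ and two uses of \eqref{eq:sim} give
\[
\Phi(q_\theta^{\pi_k})\ge\max\Phi-2(1+\Gamma)(1+HS)\Big(H\Delta+\sum_iq^{\pi_k}_{\theta,i}w(j_k(i))\Big).
\]
By \eqref{eq:count} and Jensen's inequality, there is a constant $C_2$, independent of $\eps$ and $\Gamma\ge1$, such that
\begin{equation}\label{eq:pen}
V(\bar q)-\Gamma v\ge\max\Phi-C_2\Gamma/\sqrt K,\qquad v=\max_n\big(\eps-c^n(\bar q)\big)_+.
\end{equation}
We have $\max\Phi\ge V^*(\theta)-\Gamma\eps$ and $\eps=3C_2/\sqrt K$, so the regret is at most $4C_2\Gamma\sqrt K$. By \eqref{eq:price}, $V(\bar q)\le V^*(\theta)+\Gamma v/2$. Hence $v\le8C_2/\sqrt K$, which bounds the violations.

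Suppose the tightened LP is feasible, with value $\tilde V$ and price at most $\Gamma/2$. Then $\max\Phi\ge\tilde V$ and $V(\bar q)\le\tilde V+\Gamma v/2$. Now \eqref{eq:pen} gives $v\le2C_2/\sqrt K$, so $c^n(\bar q)\ge\eps-v\ge C_2/\sqrt K$. \qed

\section{Proof of Theorem~\ref{thm:low} (Lower Bounds)}\label{app:low}
A \emph{line} is a family of instances $\theta_t$, affine in $t$ on a compact interval, in which every outcome probability that varies stays at least some $\kappa>0$. Fix an algorithm and a function $Y\in[0,H]$ of the observed history, and put $f(t)=\E_{\theta_t}Y$.

\begin{lemma}[Growth]\label{lem:growth}
The function $f$ is a real polynomial. There is a constant $C_0$, depending only on $H$, $N$, $\kappa$ and the speed of the line, such that
\[
|f(x+\im y)|\le He^{C_0Ky^2},\qquad f(t)^2\le e^{C_0Kt^2}f(0)f(2t).
\]
The first bound holds for $x$ in the interval and all real $y$. The second holds when $0$ and $2t$ are in the interval.
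\end{lemma}
\begin{proof}
There are finitely many histories. The probability of each is a product of factors that do not depend on $t$, including those of the algorithm, and at most $KH(N+2)$ factors $a+tv\ge\kappa$. For each of the latter,
\[
|a+(x+\im y)v|\le(a+xv)e^{y^2v^2/(2\kappa^2)},\qquad (a+tv)^2\le a(a+2tv)e^{t^2v^2/\kappa^2}.
\]
Multiply these bounds and sum over histories, using the Cauchy--Schwarz inequality for the second claim.
\end{proof}

\subsection{Type II}
By Lemma~\ref{lem:stable}(b) and calmness, it suffices to prove the following.

\begin{lemma}[Corner]\label{lem:corner}
Let $\theta_t$, $|t|\le t_0$, be a line of feasible instances with bounded price. Suppose $V^*(\theta_t)=a_0+a_1t+\gamma|t|+O(t^2)$ with $\gamma\ne0$. Then the minimax loss on the line is $\Omega(\sqrt{K/\log K})$.
\end{lemma}
\begin{proof}
Let $Y$ be the average observed reward per episode. By \eqref{eq:price}, $|f(t)-V^*(\theta_t)|$ is at most a constant times the worst loss divided by $K$. Put
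\[
\eps=\max\Big\{K^{-2/3},\ \sup_t|f(t)-V^*(\theta_t)|\Big\}.
\]
It is enough to show $\eps=\Omega(1/\sqrt{K\log K})$. Set
\[
w=12\eps/|\gamma|,\qquad B=C_0+1,\qquad \tau=\sqrt{\log K/K},\qquad R=(B+1)\sqrt{K\log K}.
\]
We may assume that $w\le1/R$ and that $K$ is large. Consider
\[
G(z)=f(z+w)-2f(z)+f(z-w).
\]
For $|t|\le\sqrt B\tau+w$, the $O(t^2)$ term is at most $\eps$. So for real $|x|\le\sqrt B\tau$, the value $G(x)$ is within $8\eps$ of $2\gamma(w-|x|)_+$. In particular,
\[
|G(0)|\ge16\eps,\qquad|G(w)|\le8\eps,\qquad|G(x)|\le32\eps.
\]
On the rectangle $|x|\le\sqrt B\tau$, $0\le y\le\tau$, Lemma~\ref{lem:growth} gives $|G(x+\im y)|\le4HK^{C_0}\le32\eps K^B$.

The function $\exp(-Kz^2+\im Rz)$ has modulus $\exp(-Kx^2+Ky^2-Ry)$. This is at most $1$ on the bottom side of the rectangle and at most $K^{-B}$ on the other three sides. By the maximum principle, its product with $G$ is bounded by $32\eps$ on the rectangle. Using also $G(\bar z)=\overline{G(z)}$, we get
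\[
|G(x+\im y)|\le32\eps\exp(Kx^2+R|y|)\le32e^3\eps\qquad\text{for }|x+\im y|\le2/R.
\]
Cauchy's estimate gives $|G'|\le32e^3\eps R$ on $[0,w]$. Since $|G(0)-G(w)|\ge8\eps$, we conclude that $w\ge1/(4e^3R)$.
\end{proof}

\subsection{Type III}\label{app:III}
Apply Lemma~\ref{lem:unstable} to $B(\theta_0,\eta/2)$. Suppose an algorithm has loss at most $K\eps$ on $B(\theta_0,\eta)$. In both cases below, $Y$ is the fraction of episodes that visit the triple $i$.

\emph{Tie.} Let $q^+,q^-$ be optimal for $\theta_1$, with $\gamma=q^+_i-q^-_i>0$. Let $\theta_t$ be obtained from $\theta_1$ by adding $t$ to $r_i$. This does not change the feasible set. For $t>0$ we have $V^*(\theta_t)\ge V^*(\theta_1)+tq_i^+$. By \eqref{eq:price}, the algorithm's average reward in $\theta_t$ is at most $V^*(\theta_1)+p(\theta_1)\eps+tf(t)$. Arguing in the same way at $-t$, we find that both $t(q_i^+-f(t))$ and $t(f(-t)-q_i^-)$ are at most $(1+p(\theta_1))\eps$.

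Lemma~\ref{lem:growth} and Cauchy's estimate on discs of radius $K^{-1/2}$ give $|f'|\le C\sqrt K$ near $0$. Adding the two inequalities yields
\[
t(\gamma-2Ct\sqrt K)\le2(1+p(\theta_1))\eps.
\]
Taking $t=\gamma/(4C\sqrt K)$ shows that $\eps=\Omega(K^{-1/2})$.

\emph{Entry.} If the segment contains a tie, we are done. Otherwise $(1-t)q+tq'$ is the only solution $\tilde q$ of
\[
\tilde q\in Q_{\theta_1},\qquad V_{\theta_1}(\tilde q)\ge V^*(\theta_1^{tu}),\qquad c_{\theta_1}(\tilde q)+tu\ge0.
\]
Only the right-hand side of this linear system depends on $t$. By the theorem of \citet{Hoffman}, the distance to the solution set of a consistent system is at most a constant times the largest residual, with a constant that depends only on the matrix. Hence $|f(t)-\gamma t|\le C\eps$ on $[0,t_0]$, where $\gamma=q'_i$.

Take $t=K^{-1/2}$. If $C\eps\le\gamma t/2$, the second bound of Lemma~\ref{lem:growth} gives
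\[
(\gamma t/2)^2\le e^{C_0}\cdot C\eps\cdot3\gamma t.
\]
In either case, $\eps=\Omega(K^{-1/2})$.

\subsection{Type IV}
For $\theta\in B(\theta_0,\eta/4)$ and $t\ge0$, put $\psi_\theta(t)=V^*(\theta^{t\one})$. This function is concave and nondecreasing, with values in $[0,H]$. It has at most $J_0$ linear pieces, where $J_0$ bounds the number of bases of the LP. Let $\psi'_\theta$ denote its right derivative, so that $\psi'_\theta(t)\le H/t$.

\emph{Step 1: a polynomially large slope.} Put $\Upsilon(t)=\sup_{\theta\in B(\theta_0,\eta/4)}\psi'_\theta(t)$. For each $\theta$, we have $\psi'_\theta(t)=p(\theta)$ for small $t$. Since $\theta_0$ is not calm, $\Upsilon(t)\to\infty$ as $t\downarrow0$. The function $\Upsilon$ is semialgebraic by the Tarski--Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic at $0$ to a constant times a rational power \citep{BCR}. Hence $\Upsilon(t)>t^{-a}$ for some $a>0$ and all small $t$.

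Put $\tau=\sqrt{\log K/K}$. Suppose that, along a sequence $K\to\infty$, there are algorithms with loss at most $K\eps$ on $B(\theta_0,\eta)$, where $\eps=o(\tau)$. For each $K$, choose $\theta\in B(\theta_0,\eta/4)$ with $\psi'_\theta(\tau)\ge\tau^{-a}$, and write $\psi=\psi_\theta$.

\emph{Step 2: a sudden drop in slope.} Pass to a subsequence on which $\psi$ has a fixed number of pieces in $[0,\eta/2]$, and the length of each piece divided by $\tau$ converges in $[0,\infty]$. Call a piece \emph{long} if this limit is positive. For some fixed $\gamma\in(0,1]$, all long pieces have length at least $\gamma\tau$. The other pieces have total length $o(\tau)$.

The first long piece starts before $\tau$, so its slope is at least $\tau^{-a}$. The last one ends after $\eta/4$, so its slope is at most $4H/\eta$. Put $\beta=a/(6J_0)$. For large $K$, two consecutive long pieces must have slopes $s_1,s_2$ with
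\begin{equation}\label{eq:drop}
1+s_1\ge K^{2\beta}(1+s_2).
\end{equation}
Let $t_2\ge\gamma\tau$ be the left endpoint of the second piece. Let $\Psi$ be the affine function that agrees with $\psi$ on that piece, so that $\Psi\ge\psi$.

\emph{Step 3: the algorithm cannot follow the drop.} Let $f(t)$ be the expected average reward under $\theta^{t\one}$. The bounds on regret and violation give
\begin{equation}\label{eq:sand}
\psi(t)-\eps\le f(t)\le\psi(t+\eps)\qquad(0\le t\le\eta/2).
\end{equation}
Define the polynomial
\[
G(z)=\frac{(f-\Psi)(t_2+\gamma\tau z)}{(1+s_2)\tau}.
\]
By \eqref{eq:sand}, $|G|\le1$ on $[0,1]$. Lemma~\ref{lem:growth} does not require feasibility, and it applies on $[-3\eta/4,3\eta/4]$ with a constant independent of $\theta$. It gives $|G|\le K^B$ on $|z|\le2$, where $B=4C_0+1$.

Let $U$ be harmonic on $\{|z|<2\}\setminus[0,1]$, with boundary values $0$ on the slit and $1$ on the circle. Both boundary components are nondegenerate continua, so $U$ is continuous up to the boundary. The maximum principle gives $\log|G|\le BU\log K$. Fix $x\in(0,1)$, independent of $K$, with $BU(-x)\le\beta$. Then
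\begin{equation}\label{eq:small}
|G(-x)|\le K^\beta.
\end{equation}
On the other hand, let $t_1=t_2-x\gamma\tau\ge0$. The slope of $\psi$ is at least $s_2$ on $[t_1,t_2]$, and it is at least $s_1$ outside a part of length $o(\tau)$. By \eqref{eq:sand},
\[
\Psi(t_1)-f(t_1)\ge\int_{t_1+\eps}^{t_2}(\psi'(t)-s_2)\,dt-s_2\eps\ge\tfrac12(s_1-s_2)x\gamma\tau-s_2\eps.
\]
With \eqref{eq:drop}, this gives $|G(-x)|\ge\frac12x\gamma(K^{2\beta}-1)-1$. This contradicts \eqref{eq:small} for large $K$. So the minimax loss is $\Omega(K\tau)=\Omega(\sqrt{K\log K})$. \qed

\section{Proof of Theorem~\ref{thm:sep} (Well-Separated CMDPs)}\label{app:sep}
\emph{Upper bound for any $N$.} Use penalized Optimism with $\Gamma=1+4H/\delta$. Once $\eps\le\delta/2$, the tightened LP is feasible and has price at most $2H/\delta$. Theorem~\ref{thm:opt} gives regret $O(\sqrt K)$ and zero violation.

\emph{Upper bound for $N=1$.} Play every deterministic policy $O(\log K)$ times. With probability $1-K^{-2}$, this estimates all their values to within any fixed $\eps\le\delta/4$. The LP over mixtures then estimates $V^*$ to within $\eps(1+H/\delta)$, and each $\sigma_\cD$ to within $\eps(2+H/\delta)$. Choose $\eps$ so that the last quantity is below $\sigma/2$. We then know exactly which $\sigma_\cD$ vanish.

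Following the pruning idea of PRI, choose a minimal $\cD$ with $\sigma_\cD=0$. An extreme optimal solution of the restricted LP lies on a vertex or an edge of its occupancy polytope, so it has $d\le1$. By minimality, $\cD$ contains one or two deterministic policies. If there is one, it is optimal, and we play it.

Otherwise neither policy is optimal, but a mixture of them is. Write their values as $(V_0,W_0)$ and $(V_1,W_1)$, with $V_0\ge V^*$. Separation gives $W_0\le\rho-\sigma$. Then $W_1>\rho$, and separation gives $V_1\le V^*-\sigma$. The constraint therefore binds, and
\[
V_j-V^*=-\lambda(W_j-\rho)\quad(j=0,1),\qquad\lambda=\frac{V_0-V_1}{W_1-W_0}\le\frac H\sigma.
\]
In particular, both $W_1-\rho$ and $\rho-W_0$ are at least $\gamma=\sigma^2/H$. The estimates tell us which policy is which.

Let $Z_k$ be the utility observed in the first $k$ episodes of this stage, minus $k\rho$. Play policy $1$ when $Z_k<0$ and policy $0$ otherwise. We use the drift argument of \citet{Hajek}, with $s=\gamma/H^2$. If $|Z_k|\ge H$, Hoeffding's lemma gives
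\[
\E\big[e^{s|Z_{k+1}|}\mid Z_k\big]\le e^{-\gamma^2/(2H^2)}e^{s|Z_k|}.
\]
Otherwise $e^{s|Z_{k+1}|}\le e^{2sH}$. So $\sup_k\E|Z_k|=O(1)$. The regret of this stage is $\lambda\E Z_k$ and its violation is $-\E Z_k$, and both are $O(1)$.

Finally, reserve $C\log K$ episodes for the deterministic policy with the largest estimated utility. Its slack is at least $\delta/2$. For a large enough $C$, this cancels all other violation, including that of the failure event. The total regret is $O(\log K)$.

\emph{Lower bound for $N=1$.} This is the known-gap bandit argument of \citet{BPR}. Take utility means $(1/2,1/2)$, threshold $1/4$, and reward means $(1/2,1/4)$ or $(1/2,3/4)$. Both instances lie in $\mathcal W_1(1/4,1/6)$. Suppose the loss is at most $\cR$ on both. In the first, action $2$ is played at most $4\cR$ times in expectation. The divergence between the two laws of the history is thus at most $2\cR\log3\le3\cR$. Apply the Bretagnolle--Huber inequality $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ to the event that action $2$ is played at least $K/2$ times. It gives $2\cR\ge(K/16)e^{-3\cR}$, so $\cR=\Omega(\log K)$.

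\emph{Lower bound for $N\ge2$.} Let utility $n$ be the indicator of action $n$, with threshold $1/3$, for $n=1,2$. Give any further constraints utility $1$ and threshold $0$. Take reward means $(1/2+t,1/2)$ with $|t|\le1/4$. Removing either action violates a constraint by $1/3$, and the uniform policy has slack $1/6$. So the whole line lies in $\mathcal W_N(1/4,1/6)$. There is a tie at $t=0$, and the tie argument of Appendix~\ref{app:III}, which uses only this line, gives $\Omega(\sqrt K)$. \qed

\medskip
The last example also gives the $\Omega(H\sqrt K)$ bound stated by \citet{ZWY}, in their model with known deterministic signals. Let the first transition record the action and the reward bit in an absorbing state, which pays the corresponding reward and utilities at each later step. With thresholds $(H-1)/3$, every loss is multiplied by $H-1$.

\end{document}
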